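# Identifiability of Directed Graphs with Compositional Nodes under Neutral Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbial communities at several body sites can be modeled as the nodes of a directed graph in which the mean of each child composition is a stochastic linear map of its parents. This mean model does not by itself determine the direction of an edge, and it leaves open how a child varies around its mean. This paper asks which forms of that variation make the direction identifiable. We consider neutral noise, in which randomly weighted lineages draw their types from the mean composition. The class contains multinomial, Dirichlet, Dirichlet–multinomial and Pitman–Yor noise, and it allows exact zeros. We find one number $\Gamma$, depending on the noise alone, that plays the role of non-Gaussianity on the simplex. If $\Gamma\neq0$ and the child has at least three parts, then no nontrivial edge can be reversed, whatever the transition matrix and the distribution of the parent. The asymmetry is visible in fifth moments, with an explicit lower bound, and can be invisible in fourth moments. We deduce identifiability of general directed acyclic graphs without faithfulness or genericity assumptions, and a finite-sample guarantee for trees. Dirichlet–multinomial noise with fixed parameters has $\Gamma=0$ and can admit reversible edges, but variation in sequencing depth between subjects is enough to rule them out.

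## 1 Introduction

Sequencing studies often record several compositions for each subject, such as the relative abundances of bacteria at different body sites. Each composition lies in a simplex $\mathcal S^{d-1}=\{x\in\mathbb R^d:x_r\ge0,\ \sum_rx_r=1\}$, and many of its parts may be exactly zero. Fiksel et al. (2022) regress one composition on another through a column-stochastic matrix, which needs no log-ratio transformation. Zhang, Mallick and Ni (2026) make this regression the edge of a directed tree. They estimate the tree with a Kullback–Leibler (KL) score, prove consistency under a signal separation assumption, and leave general directed acyclic graphs (DAGs) open.

Much of the scientific interest of such a graph lies in its directions, for example whether the vaginal community shapes the cervical one. Zhang et al. (2026, Proposition 1) state that the tree is identifiable whenever no transition matrix has all its columns equal. Some further condition is needed: two samples from one Pólya urn satisfy their model in both directions, with identity transition matrices (Section 4). Since their model specifies only conditional means, a natural place to look for that condition is the noise.

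For scalar nodes, the role of the noise is well understood. Linear models with independent non-Gaussian errors are identifiable for all coefficient values (Shimizu et al., 2006), and there are related results for nonlinear additive noise (Peters et al., 2014) and for counts (Park and Park, 2019; Gao et al., 2026). These do not cover sampling noise on the simplex, whose parts are dependent and whose law changes with the mean. The closest result is that of Mesters et al. (2026), who weaken independence to mean independence. They obtain identifiability for generic parameters, or under an assumption that rules out accidentally linear backward regressions. We give a condition on the noise under which such accidents never occur.

Two other lines of work are related. Diaconis and Ylvisaker (1979) fix an exponential family and characterize the priors with a linear posterior mean. We instead find likelihoods for which no nondegenerate prior bounded away from the boundary has one. In population genetics, Li et al. (1999, 2013) show that a generalized Fleming–Viot process with irreducible mutation and at least three types is reversible only if mutation is parent independent and resampling is classical. Their argument constrains first the mutation and then the resampling, and our proof has two similar stages. However, they use stationarity and full time reversibility. Here the parent has an arbitrary law and dimension, and only one backward conditional mean is constrained.

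In this paper, we introduce an invariant $\Gamma$ of neutral noise and bound the nonlinearity of the backward regression from below by a multiple of $\Gamma^2$. The bound yields identifiability of DAGs against every competitor with linear conditional means, whether or not its noise is neutral. It also yields a tree estimator whose orientation gap is derived from the model instead of assumed. Examples show that the condition on $\Gamma$ cannot be dropped, that three parts cannot be replaced by two, and that fifth moments cannot be replaced by fourth.

Section 2 presents the model and the main results. Section 3 gives the algorithm, Section 4 works out examples, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Method

### 2.1 Noise Model and Score Function

Let $\theta\in\mathcal S^{d-1}$ be a random mean composition, and let $e_1,\dots,e_d$ be the vertices of the simplex.

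**Definition 1 (Neutral Noise).** Let $P=(P_1,P_2,\dots)$ be nonnegative random weights, independent of $\theta$, with $P_0=1-\sum_{m\ge1}P_m\ge0$. A composition $Y$ has *neutral noise around* $\theta$ if its conditional law is that of
$$
P_0\theta+\sum_{m\ge1}P_m\,e_{\xi_m},\tag{1}
$$
where, given $(\theta,P)$, the types $\xi_m$ are independent with distribution $\theta$.

Thus $\mathbb E[Y\mid\theta]=\theta$. We think of $P_m$ as the share of a site held by the $m$th colonizing lineage. The word neutral has its genetic meaning: the share of a lineage does not depend on its type. Construction (1) is the paintbox of Kingman (1978), also known as a species sampling model (Pitman, 2006). Merging parts preserves its form and its weights.

Given $P$, draw lineages independently, choosing $m\ge1$ with probability $P_m$. With probability $P_0$, a draw forms a new lineage of weight zero. Let $q$ be the probability that the first two draws belong to different lineages. We assume $q>0$ throughout. Conditionally on this event, let $U$ and $V$ be the weights of the two lineages.

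**Definition 2 (Noise Invariant).**
$$
\Gamma=\operatorname{Var}(U)^2-\operatorname{Cov}(U,V)^2+\operatorname{Cov}(U,V)\,\mathbb E[U(1-U-V)].\tag{2}
$$

For compositions $X$ and $Y$, let $L(X\mid Y)$ be the coordinatewise least-squares projection of $X$ on the linear functions of $Y$. These include the constants, because the parts of $Y$ sum to one. We score a candidate edge $Y\to X$ by
$$
\mathcal D(X\mid Y)=\big\|\,\mathbb E\big[\{X-L(X\mid Y)\}\otimes Y^{\otimes4}\big]\big\|_1,\tag{3}
$$
where $\|\cdot\|_1$ is the sum of the absolute entries. The score vanishes if $\mathbb E[X\mid Y]$ is linear. It is a vector version of the residual moments used by Wang and Drton (2020) and Mesters et al. (2026).

### 2.2 Identifiability

Write $\mu=\mathbb E\theta$ and $\delta=\mathbb E\,D_{KL}(\theta\,\|\,\mu)$. When $\theta$ is the conditional mean of a child given its parent, $\delta$ is the edge signal of Zhang et al. (2026). It is positive unless $\theta$ is constant. We call an edge $X\to Y$ *reversible* if $\mathbb E[X\mid Y]$ is linear.

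**Theorem 1 (Irreversibility of an Edge).** *Let $Y$ have neutral noise around $\theta\in\mathcal S^{d-1}$, where $d\ge3$ and every part of $\theta$ is at least $\epsilon>0$ almost surely. Then*
$$
\mathcal D(\theta\mid Y)\ \ge\ \frac{\epsilon^8}{50}\,q^2\,\Gamma^2\,\delta.\tag{4}
$$
*If $\theta=AX$ for a composition $X$ and a column-stochastic matrix $A$, the same bound holds for $\mathcal D(X\mid Y)$. In particular, if $\Gamma\ne0$ and $AX$ is not constant, the edge $X\to Y$ is not reversible.*

The proof has two steps. Third moments force a linear backward regression to have the form $\mathbb E[\theta\mid Y]=tY+(1-t)\mu$ with a scalar $t$. We then reweight the distribution by $Y_1Y_2$ and compute one fifth moment in two ways. The result is $t\,\Gamma\,(1-m_1-m_2)=0$, where $m_r$ is the reweighted mean of $\theta_r$. A third part makes the last factor positive. Appendix A gives both steps in quantitative form.

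**Remark 1 (Noise with $\Gamma=0$).** The first step applies to all neutral noise except fixed-depth multinomial noise and $Y=\theta$. It shows that a reversible edge must have $\operatorname{Cov}(\theta)$ proportional to $\operatorname{diag}(\mu)-\mu\mu^\top$. Hence, with those two exceptions, an edge with $\delta>0$ is never reversible when the child has more parts than the parent, even if $\Gamma=0$.

We now consider compositions $X^{(j)}\in\mathcal S^{d_j-1}$, $j=1,\dots,p$. Call a matrix *non-degenerate* if its columns are not all equal. For a DAG $G$, let $\mathcal M(G)$ be the set of distributions that are Markov with respect to $G$ and satisfy
$$
\mathbb E[X^{(j)}\mid X^{(k)},\,k\in\mathrm{pa}_G(j)]=b_j+\sum_{k\in\mathrm{pa}_G(j)}B_{jk}X^{(k)}
$$
for some vectors $b_j$ and non-degenerate real matrices $B_{jk}$. This class places no restriction on the noise. For trees, it contains the non-degenerate models of Zhang et al. (2026).

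**Assumption 1 (Neutral Mechanisms).** The true distribution $\mathbb P^*$ is Markov with respect to a DAG $G^*$. Given its parents, each non-root node $j$ has neutral noise around
$$
\theta^{(j)}=\omega_{j0}\,\eta_j+\sum_{k\in\mathrm{pa}_{G^*}(j)}\omega_{jk}M_{jk}X^{(k)}.\tag{5}
$$
The coefficients $\omega_{j\cdot}$ are positive and sum to one, the baseline composition $\eta_j$ has positive parts, and each $M_{jk}$ is column-stochastic and non-degenerate. The law of the lineage weights may depend on $j$ but not on the values of the parents. No root is confined to a proper affine subspace of its simplex.

We write $q_j$, $\Gamma_j$ and $\delta_j$ for the quantities attached to node $j$.

**Theorem 2 (DAG Identifiability).** *Suppose that Assumption 1 holds, and that $d_j\ge3$ and $\Gamma_j\ne0$ at every non-root node. Then $G^*$ is the only DAG $G$ with $\mathbb P^*\in\mathcal M(G)$.*

Because Theorem 1 holds for every law of $\theta$, it remains valid after conditioning on other nodes. We apply it to a sink of $G^*$, given the nodes that precede that sink in a competing order. The reduction to a pair by conditioning is in the spirit of Peters et al. (2014). Details are in Appendix B.

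### 2.3 Estimation Theory

Suppose now that $G^*=T^*$ is a directed tree, with several roots allowed. Any other choice of root reverses an edge leaving the true root, so the condition on $\Gamma$ is needed only on those edges. Let $\Sigma_{jk}=\mathbb E[X^{(j)}X^{(k)\top}]$.

**Assumption 2 (Lower Bounds).** For some $\gamma\in(0,1/2]$:

1. $\Sigma_{jj}\succeq\gamma I$ at every node.
2. At every non-root node, $1-q_j\ge\gamma$, $\delta_j\ge\gamma$, and all parts of $\theta^{(j)}$ are at least $\gamma$.
3. At every child of a root, $d_j\ge3$ and $q_j|\Gamma_j|\ge\gamma$.

Under Assumption 1, such a $\gamma$ exists whenever all $q_j<1$ and the children of roots have $d_j\ge3$ and $\Gamma_j\neq0$ (see Lemma 1 in Appendix B). No comparison between the signals of true and false edges is involved.

**Theorem 3 (Finite-Sample Recovery).** *Under Assumptions 1 and 2, let $\widehat T_n$ be the output of Algorithm 1 on $n$ independent observations. There is an absolute constant $C$ such that*
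$$
\Pr(\widehat T_n\ne T^*)\le p^2\gamma^{-C}\exp(-n\gamma^{C}).
$$

The required sample size is therefore logarithmic in $p$ and polynomial in $1/\gamma$. The proof, in Appendix C, recovers the skeleton from second moments and uses (4) to separate the true root from all others.

## 3 Structure Learning Algorithm

The skeleton is estimated from the sums of squared canonical correlations,
$$
w_{jk}=\operatorname{tr}\big(\Sigma_{jj}^{-1}\Sigma_{jk}\Sigma_{kk}^{-1}\Sigma_{kj}\big)-1.
$$
The score (3) is computed using $L(X^{(j)}\mid X^{(k)})=\Sigma_{jk}\Sigma_{kk}^{-1}X^{(k)}$. A hat indicates that expectations are replaced by sample means. Finding a spanning tree first (Chow and Liu, 1968) and orienting it by higher moments follows Tramontano et al. (2022), who treat scalar non-Gaussian models.

**Algorithm 1 (Tree Learning from Fifth Moments).**

1. Compute $\widehat w_{jk}$ for all pairs of nodes.
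2. Visit the pairs with $\widehat w_{jk}>\gamma/2$ in decreasing order of weight. Keep a pair unless it closes a cycle.
3. For each retained pair, compute $\widehat{\mathcal D}$ in both directions.
4. In each component, choose the root that minimizes the largest value of $\widehat{\mathcal D}(\text{child}\mid\text{parent})$ when all edges point away from it.

The algorithm does not estimate the noise law. If the tree is known to be connected, the threshold in step 2 can be omitted, and no tuning parameter remains.

## 4 Examples

### 4.1 Standard Noise Families

Dirichlet–multinomial noise with depth $N$ and concentration $\kappa$ draws $Q\sim\operatorname{Dir}(\kappa\theta)$ and then $NY\sim\operatorname{Mult}(N,Q)$. We allow $\kappa=\infty$, meaning $Q=\theta$, and $N=\infty$, meaning $Y=Q$. This noise is neutral, and it stays neutral if $(N,\kappa)$ is drawn for each subject independently of $\theta$.

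**Proposition 1 (Values of the Invariant).**

*(a) For Dirichlet–multinomial noise with independent random parameters $N\in\{4,5,\dots,\infty\}$ and $\kappa\in(0,\infty]$, we have $\Gamma\ge0$. Equality holds if and only if both parameters are constant.*

*(b) For Pitman–Yor weights with discount $\sigma$ and concentration $\kappa$,*
$$
\Gamma=\frac{\sigma(1-\sigma)^2(\kappa+2\sigma)}{(\kappa+2)^3(\kappa+3)^2}.
$$

By (a), unequal sequencing depths suffice for Theorem 2. By (b), so does any discount $0<\sigma<1$. So does the case $\sigma=-\kappa/m$ of $m\ge3$ lineages with symmetric Dirichlet weights, which is a zero-inflated Dirichlet model.

### 4.2 Sharpness

**Proposition 2 (Sharpness of Theorem 1).** *Each of the following is realized by an edge $X\to Y$ satisfying Assumption 1.*

*(a) The edge is reversible and has Dirichlet–multinomial noise, for any given $d\ge3$ and constants $2\le N<\infty$ and $1<\kappa\le\infty$.*

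*(b) The edge is reversible, $d=2$, and $\Gamma>0$.*

*(c) For any given $d\ge3$, we have $\Gamma>0$ and $\mathbb E[\{X-L(X\mid Y)\}\otimes Y^{\otimes3}]=0$.*

Both propositions are proved in Appendix D.

### 4.3 Comparison with the KL Score

Let $Q$ be uniform on $\mathcal S^{d-1}$. Given $Q$, let $NX$ and $NY$ be independent $\operatorname{Mult}(N,Q)$ vectors. Then $\mathbb E[Y\mid X]=(\mathbf 1+NX)/(d+N)$, and the pair is exchangeable. Both orientations satisfy (5) with $M=I$, and their population scores coincide. Non-degeneracy alone therefore does not give identifiability.

The KL score can also misdirect an identifiable edge. Let $X$ be uniform on the vertices of $\mathcal S^2$, and let $\theta=AX$ with $A=\frac12I+\frac16\mathbf 1\mathbf 1^\top$. Use multinomial noise with depth uniform on $\{n_0,n_0+1\}$, where $n_0\ge4$, so that Theorem 2 applies. The KL signal of the true edge is $\frac13\log2\approx0.23$. Predicting $X$ by $AY$ shows that the signal of the reversed edge is at least
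$$
\mathbb E\sum_rX_r\log\{3(AY)_r\}\ \longrightarrow\ \log\tfrac32\approx0.41\qquad(n_0\to\infty).
$$
For large $n_0$, the reversed tree has a better population score than the true tree at every penalty level. The separation assumption of Zhang et al. (2026) fails here, so their consistency theorem is not contradicted. The effect resembles the sensitivity of least-squares scores to marginal variances (Reisach et al., 2021).

## 5 Discussion

Under neutral noise, one inequality on the lineage weights identifies the directions of a compositional graph for all non-degenerate transition matrices and all full-dimensional root distributions. Within this noise class, the result settles the identifiability part of the extension to DAGs proposed by Zhang et al. (2026) whenever $\Gamma\ne0$ and children have at least three parts.

There are several limitations. The condition $\Gamma\ne0$ is sufficient, and we have not classified the reversible edges with $\Gamma=0$. Neutrality excludes type-dependent growth and depths that depend on the parents. The theorems concern the law of the proportions alone, so if varying depth is the only source of $\Gamma$, conditioning on depth removes it. The finite-sample guarantee covers trees only. Finally, the constants are not optimized and $\Gamma$ is small when the noise is weak. We report no simulations or data analysis, and we do not claim that the estimator is accurate at current cohort sizes.

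## Appendix A: Proof of Theorem 1

A column-stochastic matrix does not increase the $\ell_1$ norm, so $\mathcal D(X\mid Y)\ge\mathcal D(AX\mid Y)$. It suffices to prove (4), and we may assume $\Gamma\ne0$. Write $\mathcal D=\mathcal D(\theta\mid Y)$. Since the parts of $Y$ sum to one, replacing $Y^{\otimes4}$ in (3) by a lower tensor power gives a norm of at most $\mathcal D$.

### A.1 Conditional Moments

Put
$$
\begin{gathered}
a=\mathbb EU,\quad v=\operatorname{Var}U,\quad c=\operatorname{Cov}(U,V),\quad b=\mathbb E[U(1-U-V)],\\
\phi=1-q,\qquad \ell=1-2a,\qquad \ell'=\ell-3b.
\end{gathered}
$$
The draws are exchangeable, so the probability that they form a given partition depends only on its block sizes:

| Block sizes | $2,1$ | $1,1,1$ | $3,1$ | $2,2$ | $2,1,1$ | $1,1,1,1$ |
|---|---|---|---|---|---|---|
| Probability | $qa$ | $q\ell$ | $q(a^2+v)$ | $q(a^2+c)$ | $qb$ | $q\ell'$ |

In particular, $0\le\ell'\le\ell\le1$. Three draws share one lineage with probability $\psi=\phi-qa$.

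The weight of the first drawn lineage has mean $\phi$ and variance $\beta=\psi-\phi^2$. Restricting to the event that the first two draws differ gives $\beta\ge q\,\mathbb E(U-\phi)^2\ge qv$. Also $|c|\le v\le1/4$ and $0\le b\le1/4$, so $|\Gamma|\le v$. Hence
$$
0<q|\Gamma|\le\beta\le1/4,\tag{6}
$$
and in particular $\phi>0$.

For a function $f$ on $\{1,\dots,d\}$, write $x(f)=\sum_rx_rf(r)$. Give each new lineage of weight zero an independent type with law $\theta$. The types of the draws are then conditionally independent with law $Y$. Summing over their partitions into lineages gives
$$
\begin{aligned}
\mathbb E[Y(f)Y(g)\mid\theta]&=q\,\theta(f)\theta(g)+\phi\,\theta(fg),\\
\mathbb E[Y(f)Y(g)Y(h)\mid\theta]&=q\ell\,\theta(f)\theta(g)\theta(h)+\psi\,\theta(fgh)\\
&\quad+qa\{\theta(f)\theta(gh)+\theta(g)\theta(fh)+\theta(h)\theta(fg)\}.
\end{aligned}\tag{7}
$$

### A.2 Third Moments Force Scalar Shrinkage

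Choose an orthonormal basis $1,f_1,\dots,f_{d-1}$ of $L^2(\mu)$ in which $\mathbb E[\theta(f_i)\theta(f_j)]=s_i1\{i=j\}$. Since $\theta\ge\epsilon\mu$ in each part, the variance of $f_i$ under $\theta$ is at least $\epsilon$. Taking expectations gives $1-s_i\ge\epsilon$.

By (7), the variables $Y(f_i)$ are centered and uncorrelated, with variances $\lambda_i=\phi+qs_i\le1$. Therefore $L(\theta(f_i)\mid Y)=t_iY(f_i)$, where $t_i=s_i/\lambda_i$ is increasing in $s_i$. Using $1-t_i=\phi(1-s_i)/\lambda_i$ and the bound of KL divergence by $\chi^2$ divergence,
$$
s_i\le t_i\le1-\phi\epsilon,\qquad \delta\le\mathbb E\sum_r\frac{(\theta_r-\mu_r)^2}{\mu_r}=\sum_is_i\le\sum_it_i.\tag{8}
$$
These facts need only $\phi>0$. Define
$$
\tau_{ijk}=\mu(f_if_jf_k),\qquad\Delta_{ijk}=\mathbb E\big[\{\theta(f_i)-t_iY(f_i)\}Y(f_j)Y(f_k)\big].
$$
Expanding $f_jf_k$ in the basis gives $\mathbb E[\theta(f_i)\theta(f_jf_k)]=s_i\tau_{ijk}$. Then (7) yields
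$$
\Delta_{ijk}=q(1-\ell t_i)\,\mathbb E[\theta(f_i)\theta(f_j)\theta(f_k)]+\tau_{ijk}\big[\phi s_i-t_i\{qa(s_i+s_j+s_k)+\psi\}\big].
$$
We eliminate the third moment of $\theta$ using the identities
$$
\phi(s_i-s_j)=\lambda_i\lambda_j(t_i-t_j),\qquad\phi(s_it_j-s_jt_i)=qs_is_j(t_i-t_j),\qquad q\phi=\beta+qa.
$$
They give
$$
\begin{aligned}
&(1-\ell t_j)\Delta_{ijk}-(1-\ell t_i)\Delta_{jik}\\
&\qquad=\tau_{ijk}(t_i-t_j)\{\lambda_i\lambda_j-q\ell s_is_j-qa(s_i+s_j+s_k)-\psi\}\\
&\qquad=-\tau_{ijk}(t_i-t_j)\{\beta(1-s_i)(1-s_j)+qa(s_k-s_is_j)\}.
\end{aligned}
$$
Order a triple so that $s_k$ lies between $s_i$ and $s_j$. The last factor in braces is then at least $\beta\epsilon^2$, and $|t_i-t_j|$ is the largest difference within the triple. Since $\tau$ is symmetric, every triple in any order satisfies
$$
\beta\epsilon^2\,|\tau_{ijk}(t_i-t_j)|\le|\Delta_{ijk}|+|\Delta_{jik}|+|\Delta_{kij}|.
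$$
For each part $r$, we have $\sum_if_i(r)^2=1/\mu_r-1\le1/\epsilon$. By the triangle inequality, the Euclidean norm of $\Delta$ is at most $\epsilon^{-3/2}\mathcal D$. Thus
$$
\Lambda:=\Big\{\sum_{i,j,k}\tau_{ijk}^2(t_i-t_j)^2\Big\}^{1/2}\le\frac{3\mathcal D}{\beta\epsilon^{7/2}}.
$$

For $i\ne j$, Parseval's identity evaluates $\mu(f_i^2f_j^2)$ in two ways, giving $\sum_k\tau_{ijk}^2=1+\sum_k\tau_{iik}\tau_{jjk}$. Consequently
$$
t_i-t_j=\sum_k\big\{\tau_{ijk}^2(t_i-t_j)-\tau_{jjk}\,\tau_{iki}(t_i-t_k)-\tau_{iik}\,\tau_{kjj}(t_k-t_j)\big\}.
$$
For all $i$ and $j$, equal or not, $\sum_k\tau_{ijk}^2\le\mu(f_i^2f_j^2)\le1/\epsilon$. The Cauchy–Schwarz inequality now gives
$$
|t_i-t_j|\le3\epsilon^{-1/2}\Lambda\le\frac{9\mathcal D}{\beta\epsilon^4}.\tag{9}
$$

This step used only $\beta>0$. That condition fails exactly when the drawn weight is constant, which means fixed-depth multinomial noise or $Y=\theta$. If $\mathcal D=0$, then (9) makes all $s_i$ equal, so $\operatorname{Cov}(\theta)$ is a multiple of $\operatorname{diag}(\mu)-\mu\mu^\top$. It then has rank $d-1$ or is zero, which proves Remark 1.

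### A.3 Fifth Moments Produce the Invariant

Let $t=\max_it_i$. For each part $r$,
$$
L(\theta_r\mid Y)-tY_r-(1-t)\mu_r=Y(g),\qquad g=\sum_i\mu_rf_i(r)(t_i-t)f_i.
$$
Here $\mathbb E|Y(g)|\le\mu(|g|)\le\mu(g^2)^{1/2}\le\frac12\max_i|t_i-t|$. By (6) and (9), every monomial $F(Y)$ of degree at most four satisfies
$$
\big|\mathbb E[\{\theta_r-tY_r-(1-t)\mu_r\}F]\big|\le\frac{5\mathcal D}{\beta\epsilon^4}.
$$
Let a tilde denote the probability measure with density proportional to $Y_1Y_2$. The normalizing constant is $q\,\mathbb E[\theta_1\theta_2]\ge q\epsilon^2$. Hence, for monomials $F(Y)$ of degree at most two,
$$
\big|\widetilde{\operatorname{Cov}}(\theta_r-tY_r,F)\big|\le2\zeta,\qquad\zeta=\frac{5\mathcal D}{q\beta\epsilon^6}.\tag{10}
$$

Draws of different types belong to different lineages. The table in A.1 therefore gives, for $r=1,2$,
$$
\begin{aligned}
\widetilde{\mathbb E}[Y_r\mid\theta]&=a+\ell\theta_r,\\
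\widetilde{\mathbb E}[Y_1^2\mid\theta]&=a^2+v+3b\theta_1+\ell'\theta_1^2,\\
\widetilde{\mathbb E}[Y_1Y_2\mid\theta]&=a^2+c+b(\theta_1+\theta_2)+\ell'\theta_1\theta_2.
\end{aligned}\tag{11}
$$
For $r=1,2$, set
$$
m_r=\widetilde{\mathbb E}\theta_r,\quad y_r=\widetilde{\mathbb E}Y_r=a+\ell m_r,\quad C_r=\widetilde{\operatorname{Cov}}(\theta_1,\theta_r),\quad K_r=\widetilde{\operatorname{Cov}}(Y_1,Y_r).
$$
Also set
$$
h=v+c=a\ell-b,\qquad\chi=b-2h=3b-2a\ell=\ell^2-\ell'.
$$
With this notation, $\Gamma=h^2+\chi c$. By (11), $K_r=\ell'C_r+g_r$, where
$$
g_1=v+\chi m_1(1-m_1),\qquad g_2=c-h(m_1+m_2)-\chi m_1m_2.
$$

Consider three quantities controlled by (10). The first two are
$$
R_r:=\widetilde{\operatorname{Cov}}(\theta_r-tY_r,Y_1)=\ell C_r-tK_r=(\ell-t\ell')C_r-tg_r,\qquad r=1,2.\tag{12}
$$
In the third, the moments $\widetilde{\mathbb E}[\theta_1^2\theta_2]$ and $\widetilde{\mathbb E}[Y_1^2Y_2]$ cancel:
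$$
\begin{aligned}
R_3&:=\widetilde{\operatorname{Cov}}(\theta_1-tY_1,Y_1Y_2)-\widetilde{\operatorname{Cov}}(\theta_2-tY_2,Y_1^2)\\
&=b(C_1-2C_2)+\ell'(m_2C_1-m_1C_2)-t(y_2K_1-y_1K_2).
\end{aligned}
$$
Let $\alpha_1=h+\chi m_2$ and $\alpha_2=h+\chi(1-m_1)$. Substituting $tK_r=\ell C_r-R_r$ gives
$$
R_3-y_2R_1+y_1R_2=-\alpha_1C_1-\alpha_2C_2.\tag{13}
$$

The expression $\alpha_1g_1+\alpha_2g_2$ is affine in $m_2$. Its slope is $\chi g_1-(h+\chi m_1)\alpha_2=-(h^2+\chi c)$. Its value at $m_2=0$ is $hg_1+(c-hm_1)\alpha_2=(h^2+\chi c)(1-m_1)$. Therefore
$$
\alpha_1g_1+\alpha_2g_2=\Gamma\,(1-m_1-m_2).
$$
Multiplying (13) by $\ell-t\ell'$ and using (12), we obtain the exact identity
$$
t\,\Gamma\,(1-m_1-m_2)=-\alpha_1R_1-\alpha_2R_2-(\ell-t\ell')(R_3-y_2R_1+y_1R_2).\tag{14}
$$

Each $\alpha_r$ is a convex combination of $h$ and $b-h$, so $|\alpha_r|\le1$. Also $0\le\ell-t\ell'\le1$ and $y_1+y_2\le1$. By (10), the right side of (14) is at most $10\zeta$ in absolute value.

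On the left side, $1-m_1-m_2\ge\epsilon$ because $d\ge3$. Moreover $t\ge\epsilon\delta$, by (8) and $d\le1/\epsilon$. Thus $\epsilon^2\delta|\Gamma|\le50\mathcal D/(q\beta\epsilon^6)$, and (4) follows from $\beta\ge q|\Gamma|$. ∎

## Appendix B: Proof of Theorem 2

**Lemma 1.** *Suppose that Assumption 1 holds and all $q_j<1$. If $\sum_kB_kX^{(k)}$ is almost surely constant, then every $B_k$ has all its columns equal.*

*Proof.* Write one row of the sum as $\sum_kX^{(k)}(f_k)$. Suppose some $f_k$ is not constant, and take the last such $k$ in a topological order of $G^*$. Condition on its predecessors. If $k$ is a root, the conditional variance of the row is positive by Assumption 1. Otherwise, by (7), it is $1-q_k$ times the variance of $f_k$ under $\theta^{(k)}$, which is also positive. This is a contradiction. ∎

Since $\Gamma_j\ne0$ implies $q_j<1$, the lemma applies. Clearly $\mathbb P^*\in\mathcal M(G^*)$. Suppose also that $\mathbb P^*\in\mathcal M(G)$. We use induction on $p$, the case $p=1$ being trivial.

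Let $j$ be a sink of $G^*$. Write $Y=X^{(j)}$ and $\theta=\theta^{(j)}$, with $\theta=\mathbb EY$ if $j$ is also a root. Fix a topological order of $G$. Let $Z$ collect the nodes before $j$ and $W$ those after it. By the Markov property in $G$ and iterated conditioning, $\mathbb E[W\mid Z,Y]$ and $\mathbb E[W\mid Z]$ are affine. Since $\theta$ is affine in $(Z,W)$, so are $\mathbb E[\theta\mid Z,Y]$ and $\mathbb E[\theta\mid Z]$.

*The true parents of $j$ lie in $Z$.* We may assume that $j$ is not a root. As $j$ is a sink of $G^*$, the law of $Y$ given $(Z,W)$ is neutral around $\theta$. For almost every $z$, the pair $(\theta,Y)$ given $Z=z$ therefore satisfies the hypotheses of Theorem 1, with $\epsilon=\omega_{j0}\min_r\eta_{j,r}$. Its backward regression is linear, so $\theta$ is conditionally constant. Hence $\theta=\mathbb E[\theta\mid Z]$ is affine in $Z$. By Lemma 1, no node of $W$ appears in (5).

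*The parents of $j$ agree in the two graphs.* We have $\mathbb E[Y\mid Z]=\theta$. The model $\mathcal M(G)$ gives a second affine expression for this mean, in terms of $\mathrm{pa}_G(j)$. Both expressions have non-degenerate coefficients, so Lemma 1 shows that they involve the same nodes.

*The node $j$ is a sink of $G$.* Take a node $i$ of $W$, and let $S$ collect its predecessors other than $j$. Given $Z$, the node $Y$ is independent of $W$. Hence $\mathbb E[X^{(i)}\mid S,Y]=\mathbb E[X^{(i)}\mid S]$ and $\mathbb E[Y\mid S]=\theta$. If $j\to i$ were an edge of $G$, subtracting the two conditional means would give $B_{ij}(Y-\theta)=0$ almost surely. This contradicts Lemma 1.

Deleting the common sink $j$ preserves all the hypotheses, and induction gives $G=G^*$. ∎

## Appendix C: Proof of Theorem 3

**Skeleton.** Let $\Pi_j$ be the orthogonal projection of $L^2(\mathbb P^*)$ onto the centered linear functions of $X^{(j)}$. Then $w_{jk}=\|\Pi_j\Pi_k\|_{HS}^2$, which is zero between different components. Along a path $j_0,\dots,j_m$ in the skeleton,
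$$
\Pi_{j_0}\Pi_{j_m}=(\Pi_{j_0}\Pi_{j_1})(\Pi_{j_1}\Pi_{j_2})\cdots(\Pi_{j_{m-1}}\Pi_{j_m}).\tag{15}
$$
This is the usual factorization for linear tree models (see Anandkumar et al., 2011). To verify it, condition on the node of the path nearest the root. The two endpoints become independent. The conditional mean of a centered linear function of either endpoint is obtained by applying the successive projections up the path.

For an edge $k\to j$, in the notation of A.2, $\Pi_k$ maps $Y(f_i)$ to $\theta(f_i)$. The squared singular values of $\Pi_k\Pi_j$ are therefore the $t_i$. By (8), $w_{jk}\ge\gamma$ and $\|\Pi_k\Pi_j\|_{op}^2\le1-\gamma^2$. For nonadjacent $j$ and $k$ and any edge $e$ on the path between them, (15) gives
$$
w_{jk}\le(1-\gamma^2)w_e\le w_e-\gamma^3.
$$
Suppose that all weights are estimated within $\gamma^3/4$. Then every true edge passes the threshold, and no pair from different components does. Every other pair is visited, if at all, after all edges on its path. Step 2 therefore returns the true skeleton.

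**Roots.** Every correctly directed edge has score zero. Any wrong root reverses an edge leaving the true root, and by Theorem 1 the reversed edge has score at least $\gamma^{11}/50$. Step 4 is thus correct if all scores are estimated within $\gamma^{11}/200$.

**Sampling error.** Since $\operatorname{tr}\Sigma_{jj}\le1$, we have $d_j\le1/\gamma$. The arrays $\Sigma_{jk}$ and $\mathbb E[X^{(j)}\otimes(X^{(k)})^{\otimes4}]$, including $j=k$, have at most $2p^2\gamma^{-5}$ entries in total. Each entry is the mean of a variable in $[0,1]$. By Hoeffding's inequality, all are estimated within $\rho$, except with probability at most $4p^2\gamma^{-5}e^{-2n\rho^2}$.

If $\rho\le\gamma^2/2$, then on this event $\|\widehat\Sigma_{jj}^{-1}\|_{op}\le2/\gamma$ and $\|\widehat\Sigma_{jj}^{-1}-\Sigma_{jj}^{-1}\|_{op}\le2\rho/\gamma^3$. The weights and scores are traces and $\ell_1$ norms built from products of at most four such matrices, with dimensions at most $\gamma^{-4}$. Their errors are therefore at most $\gamma^{-C_1}\rho$ for an absolute constant $C_1>0$. Take $\rho=\gamma^{C_1+11}/200$ and absorb the numerical constants using $\gamma\le1/2$. ∎

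## Appendix D: Proofs for Section 4

### D.1 Proof of Proposition 1

We use the Chinese restaurant rule (Pitman, 2006, Section 3.2). Under Pitman–Yor weights, after $n$ draws, the next draw joins a lineage already drawn $n_i$ times with probability $(n_i-\sigma)/(n+\kappa)$. Suppose that the first two draws differ. Later draws then fall in the first lineage, the second, or elsewhere according to a Pólya urn with initial weights $(1-\sigma,1-\sigma,\kappa+2\sigma)$. In the notation of A.1, we also use
$$
\Gamma=(v-c)^2+c\,\{b+2(v-c)\}.\tag{16}
$$

**(b)** The vector $(U,V,1-U-V)$ is Dirichlet with the three urn weights as parameters. With $z=(1-\sigma)/\{(\kappa+2)(\kappa+3)\}$, this gives
$$
v-c=z,\qquad b=(\kappa+2\sigma)z,\qquad c=-\frac{(1-\sigma)z}{\kappa+2}.
$$
By (16), $\Gamma=z^2\sigma(\kappa+2\sigma)/(\kappa+2)$.

**(a)** Given $(N,\kappa)$, the lineage weights are the block frequencies of the first $N$ customers of the restaurant with $\sigma=0$ (Blackwell and MacQueen, 1973). Two draws differ with probability $(1-1/N)\kappa/(\kappa+1)$. This is a positive function of $N$ times a positive function of $\kappa$. Conditioning on that event therefore preserves the independence of the two parameters, and whether each is constant. All expectations below are conditional on it.

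By exchangeability, the two draws may be taken to be the first two customers. For finite parameters, $(NU-1,NV-1)$ are then the first two counts in $N-2$ draws from a Pólya urn with weights $(1,1,\kappa)$. With $1/\infty=0$, put
$$
\nu=1-\frac2N,\qquad u=\frac1{\kappa+2},\qquad\Omega=\nu\Big\{\frac1N+\frac{1-3/N}{\kappa+3}\Big\}.
$$
Since $N\ge4$, we have $\Omega<\nu^2$. Given $(N,\kappa)$, the urn moments, which extend to infinite parameters, are as follows.

- Both $U$ and $V$ have mean $\frac12-\nu(\frac12-u)$ and variance $\Omega u(1-u)$.
- Their covariance is $-\Omega u^2$.
- The mean of $U(1-U-V)$ is $\Omega(1-2u)$.

Averaging over $(N,\kappa)$ and using (16),
$$
\Gamma=\mathbb E\Omega\cdot\operatorname{Var}\{\nu(\tfrac12-u)\}-\big\{\mathbb E\Omega\cdot\mathbb E[\Omega u^2]-(\mathbb E[\Omega u])^2\big\}.
$$
This vanishes for constant parameters. In general, with $\bar u=\mathbb Eu<\frac12$, the last term in braces is at most $\mathbb E\Omega\cdot\mathbb E[\Omega(u-\bar u)^2]$. Independence of $\nu$ and $u$ then gives
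$$
\Gamma\ge\mathbb E\Omega\cdot\Big\{\mathbb E[(\nu^2-\Omega)(u-\bar u)^2]+(\tfrac12-\bar u)^2\operatorname{Var}\nu\Big\}.
$$
Since $\Omega=0$ only when $N=\kappa=\infty$, the right side is positive unless both parameters are constant. ∎

### D.2 Proof of Proposition 2

We begin with an observation. Fix $K\ge2$, and consider moments of orders $1,\dots,K$ in $d-1$ free coordinates. The uniform law on the simplex has a density, so its moment vector lies in the interior of the convex hull of the moment vectors of points of the open simplex. This vector, and every vector close to it, is thus attained by some $\theta$ with finite support in the open simplex and full-rank covariance. For small $\omega>0$, we can write $\theta=\omega\mathbf 1/d+(1-\omega)X$ with $X$ a composition. The resulting edge satisfies Assumption 1.

**(a)** For $\kappa=\infty$, choose $\theta$ to match the uniform law up to order $N+1$. The posterior mean depends only on these moments, so $\mathbb E[\theta\mid Y]=(\mathbf 1+NY)/(d+N)$.

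For $1<\kappa<\infty$, let $X$ be uniform on the vertices, and put $\alpha=(\kappa-1)\mathbf 1/d$ and $\theta=(\alpha+X)/\kappa$. Given $X=e_r$, the density of $Q$ is $dQ_r$ times the $\operatorname{Dir}(\alpha)$ density. Thus $Q\sim\operatorname{Dir}(\alpha)$ and $\mathbb E[X\mid Q]=Q$. It follows that
$$
\mathbb E[X\mid Y]=\mathbb E[Q\mid Y]=\frac{\alpha+NY}{\kappa-1+N}.
$$

**(b)** Let $X_1$ take the values $0,\frac12,1$ with probabilities $\frac2{19},\frac{15}{19},\frac2{19}$, and let $\theta=X/2+\mathbf 1/4$. Use multinomial noise of depth 2 with probability $\frac13$ and of depth 3 otherwise. Then $U=V=1/N$, so $\Gamma=bv>0$.

The variable $z=2\theta_1-1=X_1-\frac12$ is symmetric, with $\mathbb Ez^2=\frac1{19}$ and $\mathbb Ez^4=\frac1{76}$. The likelihoods of $Y_1=\frac23$ and $Y_1=1$ are proportional to $(1+z)(1-z^2)$ and $2+5z+4z^2+z^3$. Hence
$$
\mathbb E[z\mid Y_1=\tfrac23]=\tfrac1{24},\qquad\mathbb E[z\mid Y_1=1]=\tfrac18.
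$$
By symmetry, $\mathbb E[z\mid Y]=(Y_1-\frac12)/4$ at all five values of $Y_1$.

**(c)** Use multinomial noise of depth 5 with probability $\pi$ and of depth 4 otherwise. By Proposition 1, $\Gamma>0$ for $0<\pi<1$. Put $\mu=\mathbf 1/d$ and $t=4/(4+d)$. We seek $\theta$ with mean $\mu$ such that, for all $\mu$-centered $f$ and $g$,
$$
\mathbb E[\{\theta(f)-tY(f)\}Y(g)^k]=0,\qquad k=1,2,3.\tag{17}
$$
Let $q_k$ be the probability that $k$ draws are all different. In the partition expansion of (17), the highest moment $\mathbb E[\theta(f)\theta(g)^k]$ has coefficient $q_k-tq_{k+1}>0$. Hence (17) has at most one solution for the moments up to order four.

To obtain a solution, try
$$
\mathbb E\theta(g)^2=x_1\mu(g^2),\quad\mathbb E\theta(g)^3=x_2\mu(g^3),\quad\mathbb E\theta(g)^4=x_3\mu(g^4)+x_4\mu(g^2)^2.
$$
After polarization, every term of (17) is a product of $\mu$-integrals over a partition of its $k+1$ factors, and singleton blocks give zero. Only $\mu(fg)$, $\mu(fg^2)$, $\mu(fg^3)$ and $\mu(fg)\mu(g^2)$ remain. Setting their four coefficients to zero gives a triangular linear system for $x$, with the positive diagonal entries above. Its solution is continuous in $\pi$.

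At $\pi=0$, the uniform law satisfies (17), so the solution describes its moments. By the opening observation, the solution for small $\pi>0$ is attained by an admissible $\theta$. For this $\theta$, the residual $\theta-tY-(1-t)\mu$ is orthogonal to all polynomials in $Y$ of degree at most three. It is therefore the least-squares residual of $\theta$, and the residual of $X$ is a multiple of it. ∎
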